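\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Gang of Blindfolded Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms for recommendation are often evaluated on datasets that only list the items each user liked. A common recipe, used by Cesa-Bianchi, Gentile and Zappella to test their Gang of Bandits, builds the menu of each round by planting one liked item among $K-1$ random ones. We ask what a learner facing such menus gains by observing its payoffs. We show that every bandit algorithm can be converted into one that never sees a payoff and, on every dataset, misses the planted item at most $4.87$ times as often. If the original algorithm is told the planted item after each round, the optimal factor is $(1+o(1))\ln K/\ln\ln K$. We also find the price in regret. If a menu contains on average at most $\kappa\le1$ liked items besides the planted one, regret $R$ over $T$ rounds with payoffs becomes $\Theta\bigl(\kappa\sqrt{TR\ln(T/R)}\bigr)$ without them in the worst case, for $R$ ranging from logarithmic to almost linear. These conversions take exponential time, and polynomial time is impossible if pseudorandom functions exist. For linear predictors on a social graph we give an efficient algorithm that uses no payoffs.
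\end{abstract}

\section{Introduction}
A recommender system learns about its users from their reactions to what it shows them. Since live users are rarely available to researchers, bandit algorithms for this task are usually tested on logs, and many logs contain only positive events, such as the artists a user listened to or the pages a user bookmarked. A random menu drawn from such a catalogue seldom contains anything the user likes. In their study of the networked bandit algorithm GOB.Lin on Last.fm and Delicious, Cesa-Bianchi, Gentile and Zappella~\cite{gang} therefore formed each menu from 24 random items and one item liked by the current user. The same recipe, with small changes, appears in later work (e.g., \cite{club,cab}).

A menu built in this way depends on the preferences to be learned. Hence the learner has two sources of information, its payoffs and the menus themselves, and bandit theory accounts only for the first. This raises a question: how well can one do on these benchmarks without ever looking at a payoff?

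It is easy to see that menus reveal something, because liked items appear too often. In this work we show that they can replace the payoffs of \emph{any} algorithm, whatever structure it exploits: linearity, a social graph, clusters, or anything else. Given a bandit algorithm as a black box, we build a learner that receives no feedback and misses the planted item less than five times as often. There is no additive term, and the factor does not depend on the menu size, the horizon or the data. Even an algorithm that is told the right answer after every round can be imitated, within a factor of $6.7$ for menus of 25 items. We determine the exact asymptotics of the best such factor as the menu grows. We also determine how regret guarantees transfer, taking into account that a random item may happen to be liked.

These results rest on one identity. Take any ranking of the catalogue, and look at how far down it places the best item of the menu. On a suitable scale, this number is a nonnegative and unbiased estimate of the probability that the ranking misses the planted item. Thus the learner can score all rankings at once without being told anything. To imitate a bandit algorithm, we run it on every possible feedback sequence and let these scores weigh the copies.

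\section{Related work}
Analyses of networked and multitask bandits, from \cite{gang} to the recent \cite{sessa,wuamini}, estimate preferences from payoffs. So do the results showing that random contexts can make exploration unnecessary~\cite{bastani}. Offline evaluation has been examined for bias in \cite{replay} and, when negative items are sampled, in \cite{krichene}. We are not aware of earlier work on the value of feedback under planted menus.

Finding the one correct item among $K$ is a multiclass problem, for which the cost of bandit feedback is known when the examples are arbitrary. The minimax regret against a finite class $\F$ is $\widetilde\Theta\bigl(\min\{|\F|+\sqrt T,\sqrt{KT\ln|\F|}\}\bigr)$~\cite{erez}, and the worst-case ratio between optimal mistake bounds with bandit and with full feedback is $\Theta(K)$~\cite{filmus}. On planted menus we obtain $O(\sqrt{T\ln|\F|})$ and $(1+o(1))\ln K/\ln\ln K$, respectively, with no feedback at all.

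The closest work is on weak supervision. A menu resembles a positive bag in multiple-instance learning~\cite{blumkalai}, a bag with a known label proportion~\cite{quadrianto,easyllp,optllp}, and a label hidden among random distractors~\cite{superset}. These papers learn a given hypothesis class from i.i.d.\ data, whereas we imitate an arbitrary adaptive algorithm on an arbitrary sequence. A standard device there is to sum a function over the bag and subtract the expected contribution of the other items~\cite{easyllp}. We borrow it for our efficient algorithm. The estimate it gives is signed, and remains noisy even for a perfect predictor, so our multiplicative bounds need a different one.

Several tools are classical. Our estimate is the cumulative hazard of survival analysis~\cite{aalen}, and we feed it to exponential weights~\cite{wm}. Running an online algorithm on guessed feedback goes back to \cite{conversion,agnostic}. Lemma~\ref{l:border} is a finite form of Border's theorem on auctions~\cite{border}. The application to graphs uses the multitask kernel of \cite{ccg} and the Gaussian margin argument of \cite{margins}.

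\section{Learning model}\label{s:model}
Let $\X$ be a finite catalogue, $Q$ a known distribution on $\X$ with full support, and $K\ge2$ the menu size. An \emph{instance} fixes a sequence of users $i_1,\dots,i_T$ and, for each user $i$, a nonempty set $S_i\subseteq\X$ of liked items. We assume nothing else about these sets.

At time $t$, a \emph{planted item} $X_t\in S_{i_t}$ is put at a uniformly random position $J_t$ of the menu $C_t=(x_{t,1},\dots,x_{t,K})$. The other positions hold \emph{decoys}, drawn independently from $Q$. The learner sees $i_t$ and $C_t$, selects a position $k_t$, and earns $a_t=\ind{x_{t,k_t}\in S_{i_t}}$. Afterwards, a \emph{bandit} learner observes $a_t$, a \emph{supervised} learner observes $a_t$ and $J_t$, and a \emph{blind} learner observes nothing. All three may randomize and may use past menus.

Unless we say otherwise, the sequence of planted items is arbitrary, as long as it is independent of the decoys, the positions and the learner's random bits. We speak of \emph{random planting} when the $X_t$ are drawn independently from $Q(\cdot\mid S_{i_t})$. Random planting with $K=25$ and uniform $Q$ is our model of the experiments in \cite{gang}.

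Every menu contains an item of payoff $1$. The learner's expected \emph{regret} and expected number of \emph{misses} are
\[
R=\E\sum_{t=1}^T(1-a_t),\qquad M=\E\sum_{t=1}^T\ind{k_t\ne J_t}~.
\]
They differ only through liked decoys, whose expected number at time $t$ is $\kappa_t=(K-1)Q(S_{i_t})$. Hence
\begin{equation}\label{e:RM}
R\le M\le R+\sum_{t=1}^T\kappa_t~.
\end{equation}
By the statistics reported in \cite{gang}, the average of $\kappa_t$ is about $0.07$ on Last.fm and $0.02$ on Delicious.

\section{Algorithm and regret analysis}\label{s:alg}
A \emph{ranking} $\sigma$ is a total order on $\X$. Given a menu $(x_1,\dots,x_K)$, the learner draws independent uniform $\xi_1,\dots,\xi_K\in[0,1]$ and computes
\begin{gather*}
r_k=Q(\text{items that $\sigma$ ranks strictly above }x_k)+\xi_k\,Q(x_k),\\
z_k=-(K-1)\ln(1-r_k),\qquad p_k=1-e^{-z_k}~.
\end{gather*}
Thus $p_k$ is the chance that one of $K-1$ fresh decoys would beat position $k$. The \emph{top position} of $\sigma$ is the one with the smallest $z_k$, and the \emph{observable loss} of $\sigma$ is
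\[
\ell(\sigma)=\min_{k}z_k~.
\]
Lemma~\ref{l:id} in the appendix shows that, for every planted item, $\E\,\ell(\sigma)$ equals the probability that the top position is not the planted one.

\begin{figure}[t]
\centering
\framebox{\parbox{11.5cm}{\small
\begin{algorithmic}
\STATE \textbf{Init}: $\lambda>0$; hypotheses $h$ with weights $w_1(h)$ summing to $1$;
\FOR{$t=1,2,\dots$}
\STATE Get $i_t$, and let each hypothesis $h$ name a ranking $\sigma_{t,h}$;
\STATE Get $C_t$, and set $v_t(h)=w_t(h)\exp\bigl(-\lambda\,\ell_t(\sigma_{t,h})\bigr)$;
\STATE Draw $h$ with probability proportional to $v_t(h)$;
\STATE Select the top position of $\sigma_{t,h}$;
\STATE Obtain $w_{t+1}$ by sharing each $v_t(h)$ among the successors of $h$.
\ENDFOR
\end{algorithmic}}}
\caption{The Blindfold algorithm.}\label{f:alg}
\end{figure}

Our algorithm, \textbf{Blindfold}, is given in Figure~\ref{f:alg}. It reweights the hypotheses \emph{before} acting, which is possible because their losses can be read off the menu. In its simplest use, a hypothesis is a \emph{policy}, that is, a map from users to rankings, and is its own only successor.

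To imitate a learner $\cA$, we first draw the random bits of $\cA$, so that it becomes deterministic. A hypothesis at time $t$ is then a string $h$ of $t-1$ feedback values, and its successors are its extensions by one value. Running $\cA$ on the actual users and menus with feedback $h$ gives a rule $\phi_h$ that maps the next menu to a position. This rule need not follow a ranking. However, by Lemma~\ref{l:border} there is a random ranking with the same miss probability for every planted item, and we draw $\sigma_{t,h}$ from its law.

It remains to share the weight of $h$. Let $k=\phi_h(C_t)$, let $k^*$ be the top position of $\sigma_{t,h}$, and let $p_{(1)}<p_{(2)}$ be the two smallest of its numbers $p_1,\dots,p_K$. Set
\[
\beta=\frac{p_{(2)}^2}{p_{(1)}^2+p_{(2)}^2}\ \ge\ \frac12~.
\]
\begin{itemize}
\item If $\cA$ is a bandit learner, payoff $1$ gets share $\beta$ when $k=k^*$, and share $1/2$ otherwise. Payoff $0$ gets the rest.
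\item If $\cA$ is supervised, position $k^*$ gets share $\beta$, and every other position gets $(1-\beta)/(K-1)$. The share of position $k$ goes entirely to payoff $1$. The share of any other position is split equally between the two payoffs.
\end{itemize}
The squares in $\beta$ matter. With first powers, our analysis would charge order $p\ln(1/p)$ for a round with miss probability $p$. With squares it charges order $p$.

The number of hypotheses grows exponentially with $t$. Section~\ref{s:lower} shows that no general conversion is likely to be efficient.

\subsection{Regret Analysis}
All proofs are in the appendix. We start with fixed policies, writing $M(f)$ for the expected misses of policy $f$.

\begin{theorem}\label{t:experts}
Run Blindfold on a finite set $\F$ of policies with initial weights $\nu_0$. For every distribution $\nu$ on $\F$,
\[
M\le\frac{\lambda\,\E_{f\sim\nu}M(f)+\KL(\nu\|\nu_0)}{\ln(1+\lambda)}~.
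\]
In particular, suppose $|\F|\ge2$ and $\min_fM(f)\le M^*$. Then uniform $\nu_0$ and $\lambda=\sqrt{2\ln|\F|/M^*}$ give
\[
M\le\min_{f\in\F}M(f)+\sqrt{2M^*\ln|\F|}+\tfrac12\ln|\F|~.
\]
\end{theorem}
This has the form of the small-loss bound for prediction with expert advice under full information, and it does not involve $K$. Our main result replaces the fixed policy by an arbitrary algorithm that learns from feedback.

\begin{theorem}\label{t:main}
For every bandit learner $\cA$ there is a blind learner $\cB$ such that, for every horizon, instance and sequence of planted items,
\[
M_\cB\le\frac{4+\pi+\ln2}{\ln5}\,M_\cA\le4.87\,M_\cA~.
\]
For every supervised learner the same holds with the factor
\[
c_K=\min_{\lambda>0}\frac{\lambda+\pi+\ln(2K-2)}{\ln(1+\lambda)}~,
\]
which satisfies $c_{25}<6.7$ and $c_K\le(1+o(1))\ln K/\ln\ln K$.
\end{theorem}
Together with \eqref{e:RM}, this gives $R_\cB\le4.87\,(R_\cA+\sum_t\kappa_t)$ for a bandit learner. The last term grows linearly with $T$, though slowly on sparse data. Under random planting it can be replaced by a sublinear one.

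\begin{theorem}\label{t:regret}
Fix $T$, $\kappa>0$ and $0<R_0\le T$, and let $H=R_0+R_0\ln(1+T/R_0)$. For every bandit learner $\cA$ there is a blind learner $\cB$ such that, under random planting,
\[
R_\cB\le36H+12\kappa\sqrt{TH}
\]
on every instance with $\max_t\kappa_t\le\kappa$ and $R_\cA\le R_0$.
\end{theorem}
We may always take $\kappa=K-1$. So, for a fixed menu size and random planting, a family of instances admits sublinear regret with payoffs if and only if it does without them.

We now specialize to the predictors of \cite{gang}. Let $\X$ lie in the unit ball of $\R^d$, and let the users be the nodes of a known graph $(\{1,\dots,n\},E)$. Let $A$ be the identity plus its Laplacian, and set $\gamma=\max_i(A^{-1})_{ii}$. For $U=(u_1,\dots,u_n)$ define
\[
L(U)=\sum_i\|u_i\|^2+\sum_{(i,j)\in E}\|u_i-u_j\|^2,\qquad
\Delta_t(U)=u_{i_t}^\top X_t-\max_{k\ne J_t}u_{i_t}^\top x_{t,k}~.
\]

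\begin{theorem}\label{t:gang}
\emph{(a)} For each $\lambda>0$ there is a blind learner such that, for all $U$,
\[
M\le\Bigl(1+\frac\lambda2\Bigr)\Bigl(\sum_{t=1}^T\P\bigl(\Delta_t(U)<1\bigr)+1+\frac{4\gamma L(U)\ln(KT)}{\lambda}\Bigr).
\]
\emph{(b)} For each $\eta>0$ there is a blind learner such that, for all $U$,
\[
M\le\sum_{t=1}^T\E\bigl[1-\Delta_t(U)\bigr]_++\frac{L(U)}{2\eta}+4\eta K\gamma T~.
\]
Given $A^{-1}$, this learner needs $2K-2$ samples from $Q$ and time $O((K+n)d)$ per round.
\end{theorem}
Neither part assumes linear payoffs. To see the effect of the graph, suppose all $u_i$ equal $u$. Without edges we have $\gamma L(U)=n\|u\|^2$. On the complete graph $\gamma=2/(n+1)$, so $\gamma L(U)\le2\|u\|^2$. The factor of order $n$ that the network saves in supervised multitask learning~\cite{ccg} is therefore also saved with no feedback.

\section{Lower bounds}\label{s:lower}
In this section we show that the asymptotic factor for supervised learners and the rate in Theorem~\ref{t:regret} are optimal, and that feedback can still save computation.

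\begin{theorem}\label{t:lower}
\emph{(a)} As $K\to\infty$, there are random instances on which a supervised learner has $M\le1+o(1)$, while every blind learner has $M\ge(1-o(1))\ln K/\ln\ln K$.

\emph{(b)} There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $0<\kappa\le1$, $T\ge3$ and $C\ln T\le R_0\le c\kappa^2T$. There is a family of instances with $\max_t\kappa_t\le\kappa$ such that, under random planting, one bandit learner has regret at most $R_0$ on all of them, while every blind learner has regret at least
$c\kappa\sqrt{TR_0\ln(T/R_0)}$ on one of them.

\emph{(c)} Assume pseudorandom functions~\cite{ggm} exist. Let $K=2$, let $Q$ be uniform on $\{0,1\}^m$, and let $T$ be polynomial in $m$. There are random instances on which a polynomial-time bandit learner has regret at most $m^2$, while every polynomial-time blind learner has regret at least $(\frac12-o(1))T$.
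\end{theorem}
In its range, part (b) matches Theorem~\ref{t:regret} up to a constant whenever $H\le\kappa^2T$. The three parts use the following artificial datasets.

\paragraph{Pointer.} The first planted item tells where in the catalogue the next ones will lie. A supervised learner reads it at the cost of one miss. A blind learner has $K$ candidate pointers, and each round thins the false ones only by a factor of about $\ln K$.

\paragraph{Signal.} Most users like two special items, and a few like only one. The arrival times of these few encode a secret that shows in the payoffs but leaves the law of the menus unchanged. Each zero payoff conveys order $\ln(T/R_0)$ bits, which a blind learner must later recover from small biases.

\paragraph{Key.} Parities of early planted items form the key of a pseudorandom function, which generates the later ones.

\medskip
For Last.fm and Delicious, our results mean that a good score under this protocol is not by itself evidence of good exploration, and that a blind baseline belongs in such comparisons. They do not say that GOB.Lin exploits the menus, and we report no experiments. Also, the factor $4.87$ is informative only for algorithms that miss in fewer than about a fifth of the rounds. For less accurate predictors the relevant statements are Theorems~\ref{t:experts} and~\ref{t:gang}, whose leading constants can be tuned to one.

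Two questions remain open: the best constant for bandit learners in Theorem~\ref{t:main}, and what can be done when $Q$ is unknown and varies with the user.

\appendix
\section{Appendix}
We prove three lemmas and then the theorems in order. For Theorems~\ref{t:experts}, \ref{t:main} and~\ref{t:gang} we condition throughout on the planted items. We drop the index $t$ when discussing a single round.

\subsection{Three lemmas}
\begin{lemma}\label{l:id}
Fix a ranking, the planted item, its position $J$ and $\xi_J$. Let $p=p_J$, and let $\chi$ be the indicator that the top position is not $J$. Then $q=\min_{k\ne J}p_k$ is uniform on $[0,1]$, and for all $\lambda>0$,
\[
\E\chi=\E\ell=p,\qquad \E\bigl[(1+\lambda\chi)e^{-\lambda\ell}\bigr]=1,\qquad \E\ell^2\le2p^2~.
\]
\end{lemma}
\begin{proof}
The numbers $r_k$, $k\ne J$, are independent and uniform on $[0,1]$. Hence $Z=\min_{k\ne J}z_k$ is exponential with mean $1$, and $q=1-e^{-Z}$ is uniform. With $z=z_J$ we have $\chi=\ind{Z<z}$ and $\ell=\min\{Z,z\}$. Both have mean $\int_0^ze^{-s}ds=p$. Next,
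\[
\E\bigl[(1+\lambda\chi)e^{-\lambda\ell}\bigr]=e^{-(1+\lambda)z}+(1+\lambda)\int_0^ze^{-(1+\lambda)s}ds=1~.
\]
Finally, $\E\ell^2=\int_0^z2se^{-s}ds=2\bigl(1-(1+z)e^{-z}\bigr)$. This is at most $2(1-e^{-z})^2$ because $1-z\le e^{-z}$.
\end{proof}

\begin{lemma}\label{l:master}
Let $W_t=\sum_hw_t(h)$. Blindfold satisfies $M\ln(1+\lambda)\le\E[-\ln W_{T+1}]$.
\end{lemma}
\begin{proof}
Let $\chi_t(h)$ indicate that $\sigma_{t,h}$ misses at time $t$. Since $W_{t+1}=\sum_hv_t(h)$, the algorithm misses with conditional probability $\bar\chi_t=\sum_hv_t(h)\chi_t(h)/W_{t+1}$, and
\[
\frac{W_{t+1}}{W_t}(1+\lambda\bar\chi_t)=\sum_h\frac{w_t(h)}{W_t}\bigl(1+\lambda\chi_t(h)\bigr)e^{-\lambda\ell_t(\sigma_{t,h})}~.
\]
The weights $w_t$ and the rankings are fixed before $C_t$ is drawn, so the right side has mean $1$ by Lemma~\ref{l:id}. Jensen's inequality gives $\E\ln(1+\lambda\bar\chi_t)\le\E\ln(W_t/W_{t+1})$. By concavity, $\ln(1+\lambda\bar\chi_t)\ge\bar\chi_t\ln(1+\lambda)$. Sum over $t$ and use $W_1=1$.
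\end{proof}

\begin{lemma}\label{l:border}
For every rule $\phi:\X^K\to\{1,\dots,K\}$ there is a random ranking, independent of the menu, that has the same miss probability as $\phi$ for every planted item.
\end{lemma}
\begin{proof}
For a possibly randomized rule $\psi$, let $P_\psi(x)$ be the probability that $\psi$ selects item $x$ from a menu of $K$ independent draws from $Q$. Splitting by position,
\[
P_\psi(x)=Q(x)\sum_{j=1}^K\P_{Q^K}(\psi=j\mid x_j=x)=KQ(x)\,\P(\psi=J\mid x\text{ is planted})~.
\]
So it suffices to show that $P_\phi$ lies in the convex hull of the vectors $P_\sigma$, where a ranking $\sigma$ is identified with the rule selecting its top position. Take any $g:\X\to\R$, and let $\sigma$ sort the items by decreasing $g$. Then
$\langle g,P_\phi\rangle\le\E_{Q^K}\max_kg(x_k)=\langle g,P_\sigma\rangle$.
Hence no hyperplane strictly separates $P_\phi$ from the hull.
\end{proof}

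\subsection{Proof of Theorem~\ref{t:experts}}
Let $\ell(f)$ be the total observable loss of policy $f$. By Jensen's inequality,
\[
-\ln W_{T+1}=-\ln\E_{f\sim\nu_0}e^{-\lambda\ell(f)}\le\lambda\,\E_{f\sim\nu}\ell(f)+\KL(\nu\|\nu_0)~.
\]
Lemma~\ref{l:id} gives $\E\,\ell(f)=M(f)$, so the first claim follows from Lemma~\ref{l:master}. For the second, let $\nu$ be a point mass and use $\lambda/\ln(1+\lambda)\le1+\lambda/2$. \qed

\subsection{Proof of Theorem~\ref{t:main}}
Let $\cB$ be the imitation of $\cA$ described in Section~\ref{s:alg}. Call a hypothesis \emph{true} if it is the feedback that $\cA$ would really have received on the same menus with the same random bits. At time $t$ it is determined by the past. Below, $k,k^*,\beta,p,q$ and $\ell$ refer to the true hypothesis, and $\omega$ is the share given to its true successor. Then
\begin{equation}\label{e:true}
-\ln W_{T+1}\le\sum_{t=1}^T(\lambda\ell_t-\ln\omega_t)~.
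\end{equation}
Condition on the past, and let $\mu=\P(k\ne J)$ be the miss probability of $\cA$ in this round. Averaging over the ranking, Lemmas~\ref{l:id} and~\ref{l:border} give
\[
\P(k^*\ne J)=\E\ell=\E p=\mu~.
\]
Put $\zeta=\ln(1+p^2/q^2)$. Given $p$, the variable $q$ is uniform, so
\[
\E\zeta\le\E\int_0^\infty\ln\Bigl(1+\frac{p^2}{s^2}\Bigr)ds=\pi\,\E p=\pi\mu~.
\]
If $k^*=J$, then $p_{(1)}=p$ and $p_{(2)}=q$, so $\beta=e^{-\zeta}$. If $k^*\ne J$, then $p_{(1)}=q$ and $p_{(2)}\le p$, so $\beta\ge\frac12\ge1-\beta\ge e^{-\zeta}$.

For a bandit learner there are three cases. If $k^*\ne J$, both shares are at least $e^{-\zeta}$. If $k^*=J=k$, the payoff is $1$ and $\omega=e^{-\zeta}$. If $k^*=J\ne k$, then $\omega=\frac12$. In all cases
\[
-\ln\omega\le\zeta+\ind{k\ne J}\ln2~.
\]
For a supervised learner, position $J$ receives $e^{-\zeta}$ if $k^*=J$, and at least $e^{-\zeta}/(K-1)$ otherwise. This share is halved only when $k\ne J$. Therefore
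\[
-\ln\omega\le\zeta+\ind{k\ne J}\ln2+\ind{k^*\ne J}\ln(K-1)~.
\]
So the expectation of \eqref{e:true} is at most $(\lambda+\pi+\ln2)M_\cA$ for a bandit learner, and at most $(\lambda+\pi+\ln(2K-2))M_\cA$ for a supervised one. Apply Lemma~\ref{l:master}, with $\lambda=4$ in the bandit case. The two estimates of $c_K$ come from $\lambda=6$ and $\lambda=\ln K/\ln\ln K$. \qed

\subsection{Proof of Theorem~\ref{t:regret}}
We first relate misses to regret in one round. Let $S$ be the liked set and $N$ the number of liked positions in the menu. Under random planting,
\[
\P\bigl(C=(x_1,\dots,x_K),\,J=j\bigr)=\frac{\ind{x_j\in S}}{K\,Q(S)}\prod_kQ(x_k)~.
\]
Thus, given the menu, $J$ is uniform among the liked positions. Any rule that selects position $k$ and earns $a$ therefore has
\begin{equation}\label{e:excess}
\P(k\ne J)=\E\Bigl[1-\frac1N\Bigr]+\E\Bigl[\frac{1-a}{N}\Bigr]~.
\end{equation}
Now suppose the rule follows a ranking. Given $N$, the menu consists of $N$ independent liked items and $K-N$ independent disliked ones. Replacing a disliked item by a liked one cannot turn payoff $1$ into payoff $0$. So $\P(a=0\mid N)$ is nonincreasing in $N$, as is $1/N$. Chebyshev's association inequality and Jensen's inequality give
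\begin{equation}\label{e:assoc}
\E\Bigl[\frac{1-a}N\Bigr]\ge\P(a=0)\,\E\frac1N\ge\frac{\P(a=0)}{1+\kappa}~.
\end{equation}
A miss requires a liked decoy or a zero payoff, so $p\le\kappa+\P(a=0\mid X,J,\xi_J)$. By Lemma~\ref{l:id},
\begin{equation}\label{e:second}
\E\ell^2\le\min\bigl\{2,\ 4\kappa^2+4\,\P(a=0)\bigr\}~.
\end{equation}

Let $\cB$ be the imitation of $\cA$ with two changes. It draws $h$ in proportion to $w_t$ instead of $v_t$, and it always gives share $R_0/(T+R_0)$ to payoff $0$. The true successors then satisfy
\[
\E\sum_t(-\ln\omega_t)\le R_\cA\ln(1+T/R_0)+T\ln(1+R_0/T)\le H~.
\]
Hence $\E[-\ln W_{T+1}]\le\lambda M_\cA+H$ by \eqref{e:true}. Let $\hat\ell_t$ be the observable loss of the ranking drawn at time $t$. This ranking is now independent of $C_t$, so $\E\sum_t\hat\ell_t=M_\cB$. From $\ln y\le y-1$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
\[
\E\ln\frac{W_{t+1}}{W_t}\le-\lambda\,\E\hat\ell_t+\frac{\lambda^2}2\E\hat\ell_t^2~.
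\]
Summing over $t$ gives $M_\cB\le M_\cA+H/\lambda+\frac\lambda2\sum_t\E\hat\ell_t^2$. Subtract $\sum_t\E[1-1/N_t]$ from both sides, and use \eqref{e:excess}--\eqref{e:second}:
\[
\frac{R_\cB}{1+\kappa}\le R_0+\frac H\lambda+\lambda\min\bigl\{T,\ 2\kappa^2T+2R_\cB\bigr\}~.
\]
If $\kappa\le1$, take $1/\lambda=8+\kappa\sqrt{2T/H}$. Then $2\lambda\le\frac14$, and
\[
R_\cB\le4R_0+4H/\lambda+8\lambda\kappa^2T\le36H+12\kappa\sqrt{TH}~.
\]
If $\kappa>1$, take $\lambda=\sqrt{H/T}$. Then $R_\cB\le2\kappa(R_0+2\sqrt{TH})\le6\kappa\sqrt{TH}$. \qed

\subsection{Proof of Theorem~\ref{t:gang}}
(a) A tuple $(w_1,\dots,w_n)$ defines the policy that ranks items for user $i$ by $w_i^\top x$, breaking ties in a fixed order. There are finitely many such policies. Set $s^2=1/(8\gamma\ln(KT))$. Let $\nu_0$ and $\nu$ be induced by the Gaussians with covariance $s^2A^{-1}\otimes I_d$ and means $0$ and $U$. By data processing,
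\[
\KL(\nu\|\nu_0)\le\frac{L(U)}{2s^2}=4\gamma L(U)\ln(KT)~.
\]
Under the second Gaussian, $(w_i-u_i)^\top(x-x')$ is centered with variance at most $4s^2\gamma$, for any two items $x,x'$. It is therefore at most $-1$ with probability at most $1/(KT)$. In a round with $\Delta_t(U)\ge1$, the random policy thus misses with probability at most $1/T$. Hence $\E_{f\sim\nu}M(f)\le\sum_t\P(\Delta_t(U)<1)+1$, and Theorem~\ref{t:experts} gives the claim.

(b) Start from $w_1=\dots=w_n=0$. At time $t$ write $w=w_{i_t}$, and select a position maximizing $w^\top x_{t,k}$. Draw $y_1,\dots,y_{K-1}$ and $y'_1,\dots,y'_{K-1}$ independently from $Q$, let $y^*$ maximize $w^\top y_j$, and set
\[
\nabla(x)=(y^*-x)\,\ind{w^\top x<1+w^\top y^*},\qquad
g_t=\sum_{k=1}^K\nabla(x_{t,k})-\sum_{j=1}^{K-1}\nabla(y'_j)~.
\]
Update $w_i\leftarrow w_i-\eta(A^{-1})_{i,i_t}\,g_t$ for every $i$.

The function $F_t(v)=\E_y[1-v^\top X_t+\max_jv^\top y_j]_+$ is convex. The miss probability is at most $F_t(w)$, and $F_t(u_{i_t})=\E[1-\Delta_t(U)]_+$. Given the past and $y^*$, the vector $g_t$ is $\nabla(X_t)$ plus $K-1$ independent centered differences, each with second moment at most $8$. So its mean given the past is a subgradient of $F_t$ at $w$, and $\E\|g_t\|^2\le8K$. The update changes $L(w_1-u_1,\dots,w_n-u_n)$ by
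\[
-2\eta\,g_t^\top(w-u_{i_t})+\eta^2(A^{-1})_{i_t,i_t}\|g_t\|^2~.
\]
The expectation of this change is at most $-2\eta\,\E[F_t(w)-F_t(u_{i_t})]+8\eta^2K\gamma$. The potential starts at $L(U)$ and stays nonnegative, so summing over $t$ gives the bound. \qed

\subsection{Proof of Theorem~\ref{t:lower}}
In all three datasets each round has a new user. In (a) and (c), that user likes only the planted item.

\paragraph{(a) Pointer.}
Let $s=K\lceil\ln K\rceil$, $B=2+\ln K$ and $m=\lfloor\ln K/\ln B\rfloor$. Let $Q$ be uniform on $\{1,\dots,s\}^m$, and call the first coordinate of an item its \emph{class}. Number the rounds $0,\dots,m$. The item $X_0$ is uniform. For $t\ge1$, the item $X_t$ is uniform among those of class $X_0(t)$, the $t$-th coordinate of $X_0$.

A supervised learner knows $X_0$ after round $0$, and then selects an item of the right class. It misses only if a decoy has that class. So $M\le1+mK/s=1+o(1)$.

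Now fix a blind learner and $t\ge1$. Let $\E_0$ refer to the law under which all items of all menus are independent and uniform. Let $n_\tau(j)$ count the items of class $x_{0,j}(\tau)$ in $C_\tau$, and define
\[
\Lambda_j=\prod_{\tau=1}^{t-1}\frac{s\,n_\tau(j)}K,\qquad
Y_k=\frac1K\sum_{j=1}^K\Lambda_j\,\frac sK\,\ind{x_{t,k}\text{ has class }x_{0,j}(t)}~.
\]
Summing over $J_0,\dots,J_{t-1}$ shows that $Y_k$ is the density of the menus on the event $J_t=k$, relative to this law. Hence $\P(k_t=J_t)\le\E_0\max_kY_k$.

Under $\E_0$, given $C_1,\dots,C_t$, the variable $Y_k$ is an average of $K$ i.i.d.\ terms of mean $1/K$. Unconditionally, the $n_\tau(1)$ are independent binomials with parameters $K$ and $1/s$, so $\E_0\Lambda_1^2\le(1+s/K)^{t-1}$. Therefore
\[
\sum_k\E_0\Bigl(Y_k-\frac1K\Bigr)^2\le\frac s{K^2}\Bigl(1+\frac sK\Bigr)^{t-1}\le\frac{B^t}K\le B^{t-m}~.
\]
It follows that $\P(k_t=J_t)\le1/K+B^{(t-m)/2}$. These probabilities sum to $O(1)$ over $t\le m$, so $M\ge m-O(1)$.

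\paragraph{(b) Signal.}
The catalogue is $\{0,1,\star\}$, with $Q(0)=Q(1)=\alpha=\kappa/(4(K-1))$. A given one of the items $0,1$ appears among the decoys with probability between $\kappa/5$ and $\kappa/4$. Set
\[
F=\lfloor R_0/3\rfloor,\qquad b=\Bigl\lfloor\log_2\frac{\kappa T}{18F}\Bigr\rfloor,\qquad D=\lfloor Fb/4\rfloor,\qquad m=\Bigl\lfloor\frac T{2D}\Bigr\rfloor~.
\]
For $C$ large and $c\le1/144$, the assumptions give $F\ge8\ln T$ and $b\ge\frac12\log_2(T/R_0)$. Thus $D=\Omega(R_0\ln(T/R_0))$, and also $D\le F2^b\le T/18$.

An instance has a secret $\theta\in\mathbb F_2^D$. The matrices $B_1,\dots,B_F\in\mathbb F_2^{b\times D}$ are public and will be chosen below. The first phase has $F$ frames, each made of $2^b$ slots of $\lceil8/\kappa\rceil$ rounds, so it lasts at most $T/2$ rounds. In frame $j$, each user of slot $B_j\theta$ has liked set $\{0\}$ or $\{1\}$, and all other users have $\{0,1\}$. The second phase has $D$ epochs of $m$ rounds. In epoch $j$, each user has liked set $\{\theta_j\}$ or $\{0,1\}$. Any remaining users have $\{0,1\}$. The family consists of all such instances.

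\emph{The bandit learner.} It always ranks $\star$ last. In the first phase it orders $0$ and $1$ by a fresh fair coin. A zero payoff in frame $j$ can occur only in slot $B_j\theta$, and so reveals $B_j\theta$. In that slot, zero payoffs occur independently, with a probability in $[\kappa/10,\kappa/8]$ that is the same for all instances. Each frame therefore costs at most $9/8$ in expectation, and is revealed with probability at least $1-e^{-0.8}>\frac12$. By Hoeffding's inequality, at least $F/4$ frames are revealed, except with probability $e^{-F/8}\le1/T$.

Suppose the matrices are uniformly random. The common kernel of any fixed set of at least $F/4$ of them has expected size at most $1+2^{D-Fb/4}\le2$, and hence expected dimension at most $1$. So we can fix matrices for which the affine space of secrets consistent with the first phase has expected dimension at most $1+D/T\le2$. The law of this dimension does not depend on the instance.

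In epoch $j$ the learner takes any consistent secret $\hat\theta$ and ranks $\hat\theta_j$ first. A zero payoff shows that $\theta_j\ne\hat\theta_j$, which lowers the dimension by one. The total regret is thus at most $9F/8+2\le R_0$.

\emph{Blind learners.} Draw $\theta$ uniformly, and choose between $\{0\}$ and $\{1\}$ in the first phase by fair coins. All planted items of that phase are then independent fair bits, so its menus are independent of $\theta$. In epoch $j$, let each user independently have liked set $\{\theta_j\}$ with probability $\varepsilon=1/\sqrt{6m}$. The planted item then equals $\theta_j$ with probability $(1+\varepsilon)/2$.

Fix a round of epoch $j$. By data processing, the laws of the past menus under the two values of $\theta_j$ have divergence at most
$m\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3m\varepsilon^2=\frac12$.
By Pinsker's inequality, their total variation distance is at most $\frac12$.

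A menu with exactly one $0$ and exactly one $1$ has the same probability whichever of the two is planted. Such menus have total probability $(K-1)\alpha(1-2\alpha)^{K-2}\ge\kappa/8$. So every rule satisfies
\[
\P(\text{item $0$ is not selected}\mid X=0)+\P(\text{item $1$ is not selected}\mid X=1)\ge\frac\kappa8~.
\]
For each past, the regrets of the round under the two values of $\theta_j$ thus add up to at least $\varepsilon\kappa/8$. The two laws of the past share mass at least $\frac12$, and $\theta_j$ is a fair bit, so the expected regret of the round is at least $\varepsilon\kappa/32$. The total is at least $Dm\varepsilon\kappa/32=\Omega(\kappa\sqrt{DT})$, and some instance attains this average.

\paragraph{(c) Key.}
We may assume $T>m^2$. The first $m^2$ planted items are uniform and form $m$ groups of $m$. Bit $j$ of a key is the parity of the first bits of the planted items in group $j$. For $t>m^2$, let $X_t$ be the value at $t$ of a pseudorandom function with this key and outputs in $\{0,1\}^m$.

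Since $K=2$, a bandit learner identifies each planted item from its payoff. It computes the key and has no regret after round $m^2$.

Given the first $m^2$ menus, their planted positions are independent fair coins. The parity of a group is therefore a fair bit, unless the first bits of the two items agree in all of its rounds, which has probability $2^{-m}$. Up to total variation $m2^{-m}$, the key is thus uniform and independent of these menus. For a polynomial-time blind learner, we may then replace the pseudorandom function by a truly random one, changing $R/T$ by $o(1)$. Otherwise, simulating the learner and reporting its payoff in a random round would distinguish the two. After the replacement, all planted positions are independent of the menus, and each round has regret $\frac12(1-2^{-m})$. \qed

\end{document}
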